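# An Asymptotic Distribution Theory for Power Series Regression with Unbounded Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We develop pointwise inference for least squares regression on $K$ powers of a scalar regressor whose distribution is unrestricted outside a neighborhood of the point of interest. The estimator is neither trimmed nor reweighted. We show that it is asymptotically a kernel smoother, and that its bandwidth and bias are controlled by the geometric mean of the $K$ most extreme regressor values divided by $K$. The usual robust t-ratio is asymptotically standard normal for $K$ nearly as large as the sample size $n$. Existing theory permits only $K=O(\log n)$ for a normal regressor, and does not cover a regressor with finitely many moments. We also find the sharp trade-off between moments and series terms, which turns out to be a lower bound on $K$. If the regressor has tail index $q$, the estimator is consistent if and only if $K/n^{1/(1+q)}\to\infty$ and $K/n\to0$. Fewer moments require more regressors.

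## 1 Introduction

This paper determines how many terms can be used, and how many must be used, in a power series regression with an unbounded regressor.

The question comes from Hansen (2016), who replaced the boundedness conditions of series regression by moment conditions. In his theory, fewer moments mean that the number of terms $K$ must grow more slowly. For powers of a normal regressor his bound on the regressor norm is exponential in $K$, which limits $K$ to order $\log n$, and he suggests that such regressions need very few terms. At that rate the approximation error for a function with $s$ derivatives falls only logarithmically, so the theory gives no confidence interval for the regression function. If the regressor has finitely many moments, the population design matrix does not exist for large $K$.

We have three main findings.

First, the regression is asymptotically a kernel smoother with the sinc kernel, whatever the tails of the regressor. The sum of the absolute values of its weights grows only logarithmically. As a result, the conventional confidence interval is valid under an undersmoothing condition on an observable bandwidth, with no moment condition on the regressor.

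Second, the trade-off between moments and terms runs in the opposite direction from the one in the existing theory. Suppose the regressor has $q>0$ moments and the regression function has smoothness $s>0$. The confidence interval is valid when

$$
n^{\kappa}\log^2 n\le K\le \frac{n}{\log^5 n},\qquad \kappa=\frac{2s+1+q}{(2s+1)(1+q)}. \tag{1}
$$

This range is eventually nonempty for every $q$ and $s$. Moments enter only its lower end, and the exponent $\kappa$ is sharp. With a Cauchy regressor, even consistency requires $K/\sqrt n\to\infty$.

Third, we obtain the exact asymptotic variance for regressors with exponential-type tails. In the normal case it shows that Hansen's logarithmic limit cannot be improved for the statistic normalized by the population variance. The limit does not apply to the studentized statistic.

The intuition is that the fitted polynomial spends about one term on each extreme observation, and uses the rest to resolve the range that remains. Heavier tails widen that range, so more terms are needed to reach a given resolution.

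Distribution theory for series regression was developed by Andrews (1991), Newey (1997), Huang (2003), Belloni et al. (2015), Chen and Christensen (2015) and Hansen (2016). For power series on a bounded support, Newey requires $K^3/n\to0$ and Belloni et al. require $K^2\log K/n\to0$. A logarithmic limit for Hermite regressors also appears in Glasserman and Yu (2004). Other treatments of unbounded regressors change the estimator, by trimming (Chen and Christensen, 2015), truncation (Györfi et al., 2002), or weighted sampling (Cohen and Migliorati, 2017). Equivalent kernels go back to Silverman (1984) for smoothing splines.

Our methods come from orthogonal polynomials. The sinc limit is known there as bulk universality (Lubinsky, 2009). For a fixed measure it was proved under purely local conditions by Eichinger, Lukić and Simanek (2021), and characterized by Eichinger, Lukić and Woracek (2024). Theorem 1 below is a version of their result for empirical measures, with a short direct proof. That discrete orthogonal polynomials place zeros at sparse mass points is due to Rakhmanov (1996) and Dragnev and Saff (1997). To our knowledge, the weight and approximation bounds in Theorems 2 and 3, and the resulting theory in Theorems 4–8, are new. Unlike Hansen's results, ours concern one sieve, a scalar regressor, and the regression function at an interior point. We do not claim that the powers of $\log n$ in (1) are best possible.

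We use the following notation. The real polynomials of degree less than $K$ are denoted $\mathcal P_K$, the open upper half-plane is $\mathbb C_+$, and $\operatorname{sinc}(t)=\sin(\pi t)/(\pi t)$. We write $X_n\asymp_p Y_n$ if both ratios are $O_p(1)$. The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $K$.

## 2 Least Squares Regression

The observations $(y_i,z_i)$, $i=1,\dots,n$, are iid and satisfy $y_i=g(z_i)+e_i$ with $\mathbb E(e_i|z_i)=0$ and $\mathbb E(e_i^2|z_i=z)=\sigma^2(z)$. The scalar $z_i$ has distribution $F$. Let $\mu$ be the empirical distribution of $Z=(z_1,\dots,z_n)$. The number of terms $K<n$ may be a function of $Z$.

Set $P_K(z)=(1,z,\dots,z^{K-1})'$ and $\hat Q_K=\int P_KP_K'\,d\mu$. The least squares estimator is

$$
\hat g(x)=\frac1n\sum_{i=1}^nW_x(z_i)y_i,\qquad W_x(z)=P_K(x)'\hat Q_K^{-1}P_K(z).
$$

Under our conditions the sample has more than $K$ distinct values with probability tending to one, and we work on that event. The polynomial $W_x$ satisfies

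$$
\int pW_x\,d\mu=p(x),\qquad p\in\mathcal P_K. \tag{2}
$$

By the Schwarz inequality,

$$
\lambda(x):=\min\Big\{\int p^2d\mu:\ p\in\mathcal P_K,\ p(x)=1\Big\}=\frac1{W_x(x)}=\frac1{\int W_x^2\,d\mu}. \tag{3}
$$

This is the empirical Christoffel function (see Lasserre and Pauwels, 2019). It is nonincreasing in $K$.

Translating the regressor does not change the fit, so we take the point of interest to be zero. Let $w_i=W_0(z_i)/n$ and $\hat e_i=y_i-\hat g(z_i)$. The heteroskedasticity-robust variance estimator, t-ratio and conditional bias are

$$
\hat V=\sum_{i=1}^nw_i^2\hat e_i^2,\qquad T_n=\frac{\hat g(0)-g(0)}{\hat V^{1/2}},\qquad R_n=\sum_{i=1}^nw_ig(z_i)-g(0).
$$

We use two bandwidths. If $F$ has a density $f$ near zero, the *effective bandwidth* is

$$
h=\frac{\lambda(0)}{f(0)},\qquad\text{so that}\qquad\sum_{i=1}^nw_i^2=\frac1{nhf(0)}. \tag{4}
$$

With $|z|_{(1)}\ge\dots\ge|z|_{(n)}$ the ordered absolute values, the *nominal bandwidth* is

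$$
\bar h=\frac{\bar a}{K},\qquad \bar a=\prod_{j=1}^K\big(1+|z|_{(j)}\big)^{1/K}. \tag{5}
$$

It is observable and decreasing in $K$.

## 3 Equivalent Kernel Theory

The usual first step is to show that $\hat Q_K$ is close to its expectation. That is false in our setting, so we study the weights directly. Only a local condition is needed.

**Assumption 1.** For some $0<\delta\le1/4$, $F$ has a positive density $f$ on $[-4\delta,4\delta]$ which is Hölder continuous of some order $\beta\in(0,1)$.

Outside this interval $F$ may have atoms, gaps and arbitrary tails.

**Theorem 1.** Under Assumption 1, if $K/n\to_p0$ then $nh\to_p\infty$. If in addition $h\to_p0$, then

$$
\sum_{i=1}^n\Big(w_i-\frac{\operatorname{sinc}(z_i/h)}{nhf(0)}\Big)^2=o_p\Big(\sum_{i=1}^nw_i^2\Big).
$$

Thus the tails affect the weights, to first order, only through $h$. This is enough to describe the noise. To bound the bias we need to know how fast the weights decay.

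**Theorem 2.** Under Assumption 1, with probability tending to one, the following hold simultaneously for all $K\le n/\log^5n$, $|x|\le\delta$ and $0<r\le\delta$:

$$
W_x(x)\le CK,\qquad \int_{|z-x|>r}W_x^2\,d\mu\le\frac Cr,\qquad \int|W_x|\,d\mu\le C\log(2K).
$$

The last two bounds have the same order as for the sinc kernel on a bounded interval. They hold although many observations may have leverage close to one.

We next consider the approximation error. For $s>0$ let $j=\lceil s\rceil-1$ and $[g]_s=\sup_{x\ne z}|g^{(j)}(x)-g^{(j)}(z)|/|x-z|^{s-j}$. Approximation in $L^2(F)$ is not the relevant notion, since high powers need not belong to that space. We use the uniform error on the sample,

$$
\Delta=\inf_{p\in\mathcal P_K}\ \sup\big\{|g(x)-p(x)|:\ x\in\{z_1,\dots,z_n\}\cup[-1,1]\big\}.
$$

**Theorem 3.** For every sample and every $K\ge s$, $\Delta\le C_s[g]_s\bar h^s$, where $C_s$ depends only on $s$. Under Assumption 1, $h=O_p(\bar h)$ for any choice of $K$.

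For a bounded regressor this is the familiar rate $K^{-s}$. For a normal regressor it is at most of order $(\sqrt{\log n}/K)^s$. By comparison, the population approximation rate in Hansen (2016, Theorem 9) is $K^{-s/2}$.

## 4 Assumptions

We now add conditions on the error and the regression function.

**Assumption 2.** The function $\sigma^2(z)$ is continuous and positive at zero, and

$$
\lim_{L\to\infty}\sup_z\mathbb E\big[e_i^21(e_i^2>L)\,|\,z_i=z\big]=0.
$$

The displayed condition is Assumption 3 of Hansen (2016). It implies $\bar\sigma^2=\sup_z\sigma^2(z)<\infty$.

**Assumption 3.** For some $s>0$, $[g]_s\le C$.

Assumption 3 allows $g$ to be unbounded. We hold the distribution of $(z_i,e_i)$ fixed but let $g$ vary with $n$ subject to this bound. Our limits are therefore uniform over the smoothness class.

## 5 Distribution Theory

Following Hansen (2016), we first state a result in which the bias appears explicitly.

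**Theorem 4.** Under Assumptions 1 and 2, if $K/n\to_p0$ and $h\to_p0$, then

$$
\sqrt{nh}\,\big(\hat g(0)-g(0)-R_n\big)\longrightarrow_dN\Big(0,\frac{\sigma^2(0)}{f(0)}\Big).
$$

If also Assumption 3 holds and $\mathbb P(K\le n/\log^5n)\to1$, then $R_n=O_p(\bar h^s\log n)$.

For every $F$ satisfying Assumption 1, the conditions $K/n\to0$ and $h\to_p0$ can be met together. Indeed, Lemma 1 below applies with $a=\sqrt n$ when $K/n\to0$ sufficiently slowly.

Our main result concerns the feasible statistic.

**Theorem 5.** Under Assumptions 1–3, if $\mathbb P(K\le n/\log^5n)\to1$ and

$$
n\bar h^{2s+1}\log^2n\longrightarrow_p0, \tag{6}
$$

then $T_n\longrightarrow_dN(0,1)$.

Apart from the logarithm, (6) is the undersmoothing condition for a kernel estimator with bandwidth $\bar h$. The tails of the regressor enter only through this observable quantity.

## 6 Bandwidth Rates

In this section we express the bandwidths in terms of $n$, $K$ and the tails of $F$. In the theorems $K$ is nonrandom, and $\kappa$ is defined in (1).

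### 6.1 Finite Moments

**Theorem 6.** Suppose that $\mathbb P(|z_i|>x)\le Cx^{-q}$ for some $q>0$, as holds if $\mathbb E|z_i|^q<\infty$. Then

$$
\bar h=O_p(h^*),\qquad h^*=\frac{(n/K)^{1/q}}{K}.
$$

If also Assumptions 1–3 and (1) hold, then $T_n\longrightarrow_dN(0,1)$.

As $q\to\infty$, $\kappa$ decreases to the classical exponent $1/(2s+1)$. As $q\to0$ it increases to one.

It is not necessary to know $q$. Take the smallest $K$ for which $\bar h\le(n\log^3n)^{-1/(2s+1)}$. If the regressor has any moment of positive order, Theorem 6 shows that this $K$ is below $n/\log^5n$ with probability tending to one. Theorem 5 then applies.

### 6.2 Power Tails

The next result shows that the lower bound on $K$ is a property of the estimator.

**Theorem 7.** Suppose that Assumptions 1 and 2 hold and that $F$ has a density $f(z)\asymp(1+|z|)^{-1-q}$ on $\mathbb R$. Consider the condition

$$
K/n^{1/(1+q)}\to\infty\quad\text{and}\quad K/n\to0. \tag{7}
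$$

1. Under (7), $h\asymp_ph^*$. In particular, under Assumption 3 the choice $K\asymp n^\kappa$ gives $\hat g(0)-g(0)=O_p(n^{-s/(2s+1)}\log n)$.
2. If $K=o(n^\kappa)$, there is a sequence of regression functions satisfying Assumption 3 for which $|T_n|\to_p\infty$.
3. The estimator $\hat g(0)$ is consistent for every smooth compactly supported $g$ and every error distribution satisfying Assumption 2 if and only if (7) holds.

The rate in part 1 is within a logarithm of the optimal rate of Stone (1980). Part 2 shows that the worst-case coverage of the confidence interval tends to zero below the threshold $n^\kappa$.

Student t regressors with $q$ degrees of freedom are covered. In the Cauchy case with $s=2$, consistency begins at $n^{1/2}$ terms and valid inference at about $n^{3/5}$ terms.

### 6.3 Exponential Tails

**Theorem 8.** Suppose that Assumption 1 holds and that $F$ has a positive continuous density on $\mathbb R$ with $-\log f(z)\sim|z/v|^\alpha$ as $|z|\to\infty$, for some $v,\alpha>0$. If $K/n\to0$ and $K/(\log n)^{\max(1,2/\alpha)}\to\infty$, then $\bar h\asymp_ph$ and

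$$
h=(1+o_p(1))\,\frac{\pi v\,(\log(n/K))^{1/\alpha}}{K}.
$$

To compare this with Hansen (2016), let $z_i$ and $e_i$ be independent standard normal and let $g=0$. Expanding in Hermite polynomials, his population variance for $\sqrt n\,\hat g(0)$ is

$$
V_{\theta K}=\sum_{0\le j<K/2}\binom{2j}{j}4^{-j}\sim\sqrt{2K/\pi}.
$$

When $K/\log n\to\infty$ and $K/n\to0$, Theorem 8 and (4) give

$$
\operatorname{var}\big(\sqrt n\,\hat g(0)\,|\,Z\big)=(1+o_p(1))\frac K{\sqrt{\pi\log(n/K)}}.
$$

The ratio of the second expression to the first diverges. Hence the conclusions of his Theorems 6 and 7, which normalize by $V_{\theta K}$, fail in this range. The studentized statistic remains asymptotically normal under the conditions of our Theorem 5.

## 7 Approximation and Bandwidth Proofs

Throughout the proofs, $f_0=f(0)$. We use two standard facts about $\mu$. For nested sets $I_r$ increasing in $r$, the ratio $\mu(I_r)/F(I_r)$ is a reverse martingale with mean one and variance at most $1/(nF(I_r))$. Doob's inequalities and Assumption 1 therefore give

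$$
\Gamma:=\sup_{r>0}\frac{\mu([-r,r])}r=O_p(1),\qquad \sup_{r\ge r_n}\Big|\frac{\mu([0,r])}{F([0,r])}-1\Big|=o_p(1)\quad\text{if }nr_n\to\infty. \tag{8}
$$

The second statement also holds for $[-r,0]$.

**Proof of Theorem 3.** Let $\varphi$ be smooth. Let $p\in\mathcal P_K$ interpolate $\varphi$ at the $K$ observations $t_1,\dots,t_K$ of largest absolute value, with ties counted by multiplicity. If $x$ is any other observation, or if $|x|\le1$, then $|x-t_j|\le2(1+|t_j|)$. The interpolation remainder formula and $K!\ge(K/e)^K$ give

$$
|\varphi(x)-p(x)|\le\frac{\|\varphi^{(K)}\|_\infty}{K!}\prod_{j=1}^K|x-t_j|\le\|\varphi^{(K)}\|_\infty(2e\bar h)^K. \tag{9}
$$

At the points $t_j$ the error is zero.

Set $\omega=1/(4e\bar h)$. Let $\psi$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Let $\varphi$ be the convolution of $g$ with $\omega\psi(\omega\,\cdot)$. Since $\psi$ has integral one and vanishing higher moments, Taylor's theorem gives $\|g-\varphi\|_\infty\le C_s[g]_s\omega^{-s}$. Since $\int\psi'=0$, we also have $\|\varphi^{(\lceil s\rceil)}\|_\infty\le C_s[g]_s\omega^{\lceil s\rceil-s}$. Bernstein's inequality for bounded functions with spectrum in $[-\omega,\omega]$ then gives $\|\varphi^{(K)}\|_\infty\le C_s[g]_s\omega^{K-s}$. The bound on $\Delta$ follows from (9).

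Next take $\varphi(x)=\sin(\omega x)/(\omega x)$, for which $\|\varphi^{(K)}\|_\infty\le\omega^K$. The error in (9) is at most $2^{-K}$, so $p(0)\ge1/2$. By (3),

$$
\lambda(0)\le8\int\min\{1,(\omega x)^{-2}\}\,d\mu+8\cdot4^{-K}\le C(\Gamma+1)\bar h,
$$

where we used $4^{-K}\le1/K\le\bar h$. Now apply (8). ■

The next two lemmas give bounds on $h$ with matching constants. In both, Assumption 1 holds and $K$ and the other sequences are nonrandom. The first places zeros at the outlying points, a device familiar from the analysis of conjugate gradients (Axelsson and Lindskog, 1986).

**Lemma 1.** If $a\ge1$, $a/K\to0$, $K/n\to0$ and $n\mathbb P(|z_i|>a)=o(K)$, then $h\le(1+o_p(1))\pi a/K$.

**Proof.** The number $n_a$ of observations outside $[-a,a]$ is $o_p(K)$. Choose nonrandom odd $N\sim K$ with $\mathbb P(N+2n_a\le K)\to1$. The function

$$
D(x)=\frac{\sin(N\arcsin(x/a))}{Nx/a}
$$

is a polynomial of degree $N-1$. It satisfies $D(0)=1$, and $|D(x)|\le\min\{1,a/(N|x|)\}$ on $[-a,a]$. Using $D(x)\prod_{|z_i|>a}(1-x^2/z_i^2)$ in (3) gives

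$$
\lambda(0)\le\int_{[-a,a]}D^2d\mu .
$$

Consider the expectation of the right side. The region $|x|>\delta$ contributes $O(a^2/N^2)$. On $|x|\le\delta$, substitute $x=at/N$ and use dominated convergence. The expectation is thus $(1+o(1))\pi f_0a/N$. The variance is at most the expectation divided by $n$. This is negligible relative to the squared expectation, since $na/N\to\infty$. ■

For the lower bound we embed a uniform sample on the circle in the data, and use the symmetry of leverages among exchangeable observations (as in Mourtada, 2022).

**Lemma 2.** Suppose that $F$ has a density on $[-b,b]$, where $b\ge c$, $b/K\to0$ and $K=o(nb\inf_{[-b,b]}f)$. Suppose also that

$$
f(x)\ge c(1+x^2/r^2)^{-k},\qquad|x|\le b, \tag{10}
$$

for sequences $0<r\le b$ and $k\in\{1,2,\dots\}$ with $kb/r=o(K)$. Then $X=\pi b/(Kh)$ satisfies $\limsup_n\mathbb E\min(X,t)\le1$ for every $t<\infty$. In particular, $X=O_p(1)$.

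**Proof.** Fix $L>1$ and $0<\varepsilon<1$, and set $u=LK/n=o(1)$. Choose $0<\xi\le1/2$ so that the set of angles $E=\{\theta:|\cos\theta|\le\xi\}$ has uniform probability $p_E\le\varepsilon/L$.

*A uniform sample.* Suppose $z_i=b\sin\theta$ with $|\theta|<\pi/2$ and $\theta\notin E$. Keep this observation with probability

$$
\rho(z_i)=\frac u{\pi b\cos\theta\,f(z_i)},
$$

which is at most one for large $n$. If it is kept, assign it the angle $\theta$ or $\pi-\theta$ with equal probability. No other observations are kept. Give each index which is not kept an artificial angle, uniform on $E$, with probability $up_E/(1-u+up_E)$. Make these choices independently across $i$.

Each index now has an angle with probability $u$, and this angle is uniform on the circle. We thus have an iid uniform sample $\{\theta_i\}$ of size $n'\sim\text{Binomial}(n,u)$. With probability tending to one, at most $2\varepsilon K$ angles are artificial.

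Let $N=\lfloor(1+5\varepsilon)K\rfloor$. Let $\Lambda$ be the minimum of $\sum\Psi(\theta_i)^2$ over real trigonometric polynomials of degree at most $N$ with $\Psi(0)=1$. Then $1/(1+\Lambda)$ is the leverage of the angle $0$ when it is added to the sample. An independent uniform rotation preserves leverages and makes the $n'+1$ angles iid. The leverages sum to at most $2N+1$, so

$$
\mathbb E\frac1{1+\Lambda}\le\mathbb E\frac{2N+1}{n'+1}\le\frac{2N+1}{LK}. \tag{11}
$$

*Localization.* The normalized Dirichlet kernel $d_j(\theta)=(2j+1)^{-1}\sum_{|l|\le j}e^{il\theta}$ satisfies $d_j(\theta)^2\le(1+c_1j^2\theta^2)^{-1}$ on $[-\pi,\pi]$ for an absolute constant $c_1>0$. Put

$$
D=d_{j_1}^k\,d_{j_2},\qquad j_1=\lceil b/(r\sqrt{c_1})\rceil,\qquad j_2=\lfloor\varepsilon K/2\rfloor .
$$

Its degree is at most $\varepsilon K$ for large $n$. Both angles of $x=b\sin\theta$, taken in $[-\pi,\pi]$, are at least $|x|/b$ in absolute value. Hence $d_{j_1}^{2k}\le f(x)/c$ at both angles by (10).

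The factor $d_{j_2}^2$ is uniformly $o(1)$ at the angle $\pi-\theta$, and also at $\theta$ when $|x|\ge\sqrt{b/K}$. When $|x|<\sqrt{b/K}$ we have $f(x)\cos\theta=f_0+o(1)$ and $D^2\le1$. Therefore, uniformly over the points which can be kept,

$$
\rho(x)\,\frac{D(\theta)^2+D(\pi-\theta)^2}2\le(1+o(1))\frac u{2\pi bf_0}. \tag{12}
$$

*Comparison.* Let $\phi=\lambda(0)W_0$ be the minimizer in (3), and set

$$
\Psi(\theta)=\phi(b\sin\theta)\,D(\theta)\prod_{\text{artificial}}\Big(1-\frac{\sin^2\theta}{\sin^2\theta_i}\Big).
$$

Each factor in the product lies in $[-1/3,1]$. With probability tending to one $\Psi$ has degree at most $N$, and then

$$
\Lambda\le U:=\sum_{\text{kept}}\phi(z_i)^2D(\theta_i)^2 .
$$

By (12) and $\sum_i\phi(z_i)^2=nhf_0$, we have $\mathbb E(U|Z)\le(1+o(1))L/(2X)$. The conditional Jensen inequality and (11) give

$$
\mathbb E\frac X{1+o(1)+2X/L}\le\frac L2\,\mathbb E\frac1{1+U}\le1+5\varepsilon+o(1).
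$$

Hence $\limsup\mathbb E\min(X,t)\le(1+5\varepsilon)(1+2t/L)$. Let $L\to\infty$ and $\varepsilon\to0$. ■

## 8 Proof of Theorem 1

We first collect some classical identities related to Gauss quadrature (see Freud, 1971). For the moment let $\mu$ be any positive measure with finite support of more than $K$ points. Let $W\in\mathcal P_K$ satisfy (2) at $x=0$, and let $\lambda=1/W(0)$. Given a real constant $c_0$, define

$$
m(\zeta)=\int\frac{d\mu(x)}{x-\zeta}-c_0,\qquad B(\zeta)=\zeta W(\zeta),\qquad A(\zeta)=\int\frac{B(x)-B(\zeta)}{x-\zeta}\,d\mu(x)+c_0B(\zeta),
$$

$$
M=-A/B,\qquad G=B(A+mB)=B^2(m-M).
$$

Here $A$ and $B$ are real polynomials with $A(0)=1$, $B(0)=0$ and $B'(0)=1/\lambda$.

**Lemma 3.** The zeros of $A$ and $B$ are real and interlace, and $M$ maps $\mathbb C_+$ into itself. For $\zeta\in\mathbb C_+$ and $y>0$,

$$
\operatorname{Im}G(\zeta)=\operatorname{Im}\zeta\int\frac{x^2W(x)^2}{|x-\zeta|^2}\,d\mu>0,\qquad|G(\zeta)|\le\frac{|\zeta|^2}{\lambda\operatorname{Im}\zeta}, \tag{13}
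$$

$$
\operatorname{Im}M(iy)\ge\lambda/y,\qquad|m(iy)-M(iy)|\le\lambda/y. \tag{14}
$$

**Proof.** By (2), $B$ is orthogonal to $\mathcal P_{K-1}$. If $B$ had a nonreal or multiple zero, then $B=p\,p_2$ with $p_2$ a nonnegative quadratic and $p\in\mathcal P_{K-1}$. This would give $0=\int p^2p_2\,d\mu>0$. So the zeros $\tau_j$ of $B$ are real and simple.

Let $\ell_j$ be their Lagrange polynomials. Since $\ell_j^2-\ell_j$ is $B$ times an element of $\mathcal P_{K-1}$, we have $\lambda_j:=\int\ell_j\,d\mu=\int\ell_j^2\,d\mu>0$. Also $A(\tau_j)=\lambda_jB'(\tau_j)$, so

$$
M(\zeta)=-c_0+\sum_j\frac{\lambda_j}{\tau_j-\zeta}.
$$

The weight at the zero $0$ is $\lambda$. This proves the first sentence of the lemma and the first part of (14).

As a polynomial in $x$, $(W(x)-W(\zeta))/(x-\zeta)$ is orthogonal to $B$. Therefore

$$
G(\zeta)=\zeta W(\zeta)\int\frac{B(x)}{x-\zeta}\,d\mu=\int\frac{\zeta x}{x-\zeta}\,W(x)^2d\mu .
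$$

Now (13) follows from $\zeta x/(x-\zeta)=x^2/(x-\zeta)-x$ and $|x/(x-\zeta)|\le|\zeta|/\operatorname{Im}\zeta$. Finally, $W$ has real zeros, so $|B(iy)|\ge y/\lambda$. With $m-M=G/B^2$ this gives the second part of (14). ■

The next lemma is a triangular array form of the theorem of Eichinger, Lukić and Simanek (2021), with one argument of the kernel held at zero. Their proof uses canonical systems. Ours uses Liouville's theorem.

**Lemma 4.** Take a sequence of such measures, degrees and constants $c_0$, all with $\lambda=1$. If $m_n\to i\pi$ locally uniformly on $\mathbb C_+$, then the corresponding polynomials $W$ converge to $\operatorname{sinc}$ locally uniformly on $\mathbb C$.

**Proof.** It suffices to show that every subsequence has a further subsequence with this limit. By (14), $M_n(i)$ is bounded. We may therefore assume that $M_n\to M$ locally uniformly on $\mathbb C_+$, where $\operatorname{Im}M\ge0$. By (14) again, $M\not\equiv i\pi$ and $|M(iy)-i\pi|\le1/y$.

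Given $R$, choose $y>R$ such that $M\ne i\pi$ on the line $\operatorname{Im}\zeta=y$. By (13), $B_n^2=G_n/(m_n-M_n)$ is bounded on $[-R,R]+iy$ for large $n$, and so is $A_n=-M_nB_n$. The modulus of a polynomial with real zeros is nondecreasing in $|\operatorname{Im}\zeta|$. Hence $A_n$ and $B_n$ are locally bounded on $\mathbb C$, and we may assume that they converge to entire functions $A$ and $B$.

Consider the entire function $S=A^2+\pi^2B^2$. On $\mathbb C_+$ we have $S=-G\,(M+i\pi)$, where $G=B(A+i\pi B)$ satisfies the upper bound in (13). Any analytic function on $\mathbb C_+$ with nonnegative imaginary part is bounded by $C(1+|\zeta|^2)/\operatorname{Im}\zeta$. Using symmetry for the lower half-plane,

$$
|S(\zeta)|\le C(1+|\zeta|)^4\,|\operatorname{Im}\zeta|^{-2}.
$$

Averaging the subharmonic function $|S|^{1/4}$ over unit disks gives $|S(\zeta)|\le C(1+|\zeta|)^4$. So $S$ is a polynomial. Its degree is at most one, because $|S(iy)|\le y(2\pi+1/y)$. It is nonnegative on $\mathbb R$, and hence $S\equiv S(0)=1$.

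It follows that $A\pm i\pi B=e^{\pm i\vartheta}$ for an entire function $\vartheta$ which is real on $\mathbb R$ and vanishes at zero. On $\mathbb C_+$,

$$
|e^{2i\vartheta}|=\Big|\frac{M-i\pi}{M+i\pi}\Big|\le1 .
$$

Thus $\operatorname{Im}\vartheta$ is a nonnegative harmonic function on $\mathbb C_+$ which vanishes on $\mathbb R$. By the Herglotz representation, $\vartheta$ is linear. Since $\pi B=\sin\vartheta$ and $B'(0)=1$, we conclude that $B(\zeta)=\sin(\pi\zeta)/\pi$. ■

**Proof of Theorem 1.** Choose nonrandom $K'\to\infty$ with $K'=o(n)$ and $\mathbb P(K\le K')\to1$. Lemma 2 applies to $K'$ with $b=r=\delta$ and $k=1$. By monotonicity in $K$, $1/h=O_p(K')$. Hence $nh\to_p\infty$.

Now let $h\to_p0$. Define $\tilde\mu(I)=\mu(hI)/(hf_0)$. Its reproducing polynomial at zero is $\tilde W(t)=hf_0W_0(ht)$, and $\tilde W(0)=1$. By (8), $\tilde\mu([0,t])\to_pt$ and $\tilde\mu([-t,0])\to_pt$ for each $t>0$, while $\tilde\mu([-t,t])\le\Gamma t/f_0$ for all $t$. Therefore

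$$
\int\varphi\,d\tilde\mu\to_p\int\varphi(t)\,dt\quad\text{for every continuous }\varphi(t)=O(t^{-2}). \tag{15}
$$

Apply (15) to $\varphi(t)=\operatorname{Im}(t-\zeta)^{-1}$ for a countable dense set of $\zeta\in\mathbb C_+$, and pass to almost surely convergent subsequences. By Harnack's inequality, the imaginary part of the function $m$ associated with $\tilde\mu$ converges to $\pi$ locally uniformly. Choosing $c_0$ so that $\operatorname{Re}m(i)=0$ gives $m\to i\pi$. Lemma 4 now shows that $\tilde W\to_p\operatorname{sinc}$ uniformly on compact sets.

We have $\int\tilde W^2d\tilde\mu=1$, and $\int\operatorname{sinc}^2d\tilde\mu\to_p1$ by (15). In $\int(\tilde W-\operatorname{sinc})\operatorname{sinc}\,d\tilde\mu$, the region $|t|\le R$ contributes $o_p(1)$. By the Schwarz inequality the rest is at most $O_p(1)(\Gamma/R)^{1/2}$, uniformly in $R$. Hence $\int(\tilde W-\operatorname{sinc})^2d\tilde\mu\to_p0$, which is the claim. ■

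## 9 Proof of Theorem 2

The function $S$ in Lemma 4 was constant. We now show that its finite sample counterpart is bounded at all scales between $\lambda$ and $\delta$.

Let $\eta=\log^3n/n$. Write $m_\mu(\zeta)=\int(x-\zeta)^{-1}d\mu$ and define $m_F$ likewise. Let $\Omega_n$ be the event that

$$
c|I|\le\mu(I)\le C|I|\quad\text{for all intervals }I\subset[-4\delta,4\delta]\text{ with }|I|\ge\eta, \tag{16}
$$

$$
|m_\mu(\zeta)-m_F(\zeta)|\le C/\log n\quad\text{for }|\operatorname{Re}\zeta|\le2\delta,\ \eta\le\operatorname{Im}\zeta\le1. \tag{17}
$$

For suitable constants $\mathbb P(\Omega_n)\to1$. For (16), apply Chernoff's bound to a partition into cells of length about $\eta/3$. For (17), the summands are bounded by $1/\eta$ and have variance at most $C/\eta$. Apply Bernstein's exponential inequality on a grid of mesh $n^{-3}$, and note that both transforms are Lipschitz with constant $\eta^{-2}$.

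In the rest of this section we work on $\Omega_n$, with $n$ large, $K\le n/\log^5n$ and $|x|\le\delta$. All constants are uniform in $K$ and $x$. The first step is a restricted range argument of the kind used in weighted approximation (Mhaskar, 1996).

**Lemma 5.** For $p\in\mathcal P_K$ and $y\ge0$, $\ |p(x+iy)|^2\le CKe^{CKy}\int p^2d\mu$.

**Proof.** Let $p\ne0$ and $\Pi(t)=(1-t^2)^Kp(x+\delta t)$. Let $\|\Pi\|$ be the maximum of $|\Pi|$ on $[-1,1]$, attained at $t^*$. For $|t|\le1/2$ we have $|p(x+\delta t)|\le(4/3)^K\|\Pi\|$. Chebyshev's bound on polynomial growth extends this to $(16/3)^K\|\Pi\|$ on $[-1,1]$. Hence $1-t^{*2}\ge3/16$.

Bernstein's inequality $|\Pi'(t)|\le3K\|\Pi\|/\sqrt{1-t^2}$ now shows that $|\Pi|\ge\|\Pi\|/2$ on an interval of length $c/K$. By (16), $\int p^2d\mu\ge c\|\Pi\|^2/K$. Finally, the Bernstein–Walsh inequality gives

$$
|p(x+iy)|\le|\Pi(iy/\delta)|\le e^{3Ky/\delta}\|\Pi\|. \qquad ■
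$$

**Proof of Theorem 2.** Lemma 5 with $y=0$ gives $\lambda:=\lambda(x)\ge c/K\ge\eta$. This is the first bound.

The second bound is immediate from (3) if $r\le2\lambda$, so assume $2\lambda<r\le\delta$. By the Plemelj–Privalov theorem, $m_F$ extends to a Hölder function of order $\beta$ on $\{|\operatorname{Re}\zeta|\le2\delta,\ 0\le\operatorname{Im}\zeta\le1\}$. Write $m_F(x)=c_0+i\gamma$, where $\gamma=\pi f(x)$. Translate $x$ to the origin and use the notation of Lemma 3 with this $c_0$. By (17),

$$
|m(\zeta)-i\gamma|\le C\big(|\zeta|^\beta+1/\log n\big),\qquad|\operatorname{Re}\zeta|\le\delta,\quad\eta\le\operatorname{Im}\zeta\le1. \tag{18}
$$

On $\mathbb C_+$ define

$$
S=(A+mB)(A-i\gamma B)=G\cdot(-M-i\gamma).
$$

The factor $G$ lies in the upper half-plane, and the factor $-M-i\gamma$ has imaginary part below $-\gamma$. Thus the principal logarithm of $S$ is analytic on $\mathbb C_+$, with $|\arg S|<\pi$, and $|G|\le|S|/\gamma$. Also $|S(2i\lambda)|\le C$ by (13), (14) and (18).

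Since $\arg S$ is bounded, the Schwarz integral formula on the half-plane $\operatorname{Im}\zeta>\eta$ gives

$$
\log S(ir)-\log S(2i\lambda)=\frac1\pi\int_{\mathbb R}\arg S(t+i\eta)\Big[\frac1{t-i(r-\eta)}-\frac1{t-i(2\lambda-\eta)}\Big]dt .
$$

The bracket is bounded in modulus by both $4/(|t|+\lambda)$ and $\delta/t^2$. Therefore

$$
\log|S(ir)|\le C+C\int_{-\delta}^\delta\frac{|\arg S(t+i\eta)|}{|t|+\lambda}\,dt. \tag{19}
$$

We next bound the argument. Let $\tau$ run over the zeros of $AB$, and set

$$
\Theta(t)=\sum_\tau\frac\eta{|t-\tau|+\eta}.
$$

The principal argument of $(t+i\eta-\tau)^2$ is at most $C\eta/(|t-\tau|+\eta)$ in absolute value. So the arguments of $A^2$ and $B^2$ at $t+i\eta$ are at most $C\Theta(t)$ in absolute value. From

$$
S=A^2+\gamma^2B^2+(m-i\gamma)B(A-i\gamma B)
$$

we obtain, at $t+i\eta$,

$$
|\arg S|\le\pi\Big|\frac S{|A|^2+\gamma^2|B|^2}-1\Big|\le C\big(\Theta(t)+|m-i\gamma|\big).
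$$

By (18) and $\lambda\ge\eta$, the term $|m-i\gamma|$ contributes at most a constant to (19).

For the term $\Theta$, use the identity $1/(ab)=(1/a+1/b)/(a+b)$ with $a=|t-\tau|+\eta$ and $b=|t|+\lambda$. Since $a+b\ge|\tau|+\lambda$,

$$
\int_{-\delta}^\delta\frac{\Theta(t)}{|t|+\lambda}\,dt\le C\eta\log n\sum_\tau\frac1{|\tau|+\lambda}. \tag{20}
$$

Let $N(y)$ be the number of zeros of $W$ in $[-y,y]$. By Lemma 5,

$$
2^{N(y)}\le\prod_{W(\tau)=0}(1+y^2/\tau^2)=|\lambda W(iy)|^2\le CK\lambda\,e^{CKy}.
$$

By interlacing and $K\lambda\ge c$, the polynomial $AB$ thus has at most $CK(y+\lambda)$ zeros in $[-y,y]$. The zeros with $|\tau|\le\lambda$ contribute at most $CK$ to the sum in (20). So does each dyadic range between $\lambda$ and one, and so do the at most $2K$ zeros beyond one. The sum is therefore at most $CK\log n$, and (20) is at most $C\eta K\log^2n\le C$.

We have shown that $|S(ir)|\le C$, and hence $|G(ir)|\le C$. By (13),

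$$
\int_{|z|>r}W^2d\mu\le2\int\frac{z^2W^2}{z^2+r^2}\,d\mu=\frac{2\operatorname{Im}G(ir)}r\le\frac Cr .
$$

For the third bound, let $r_0=\min(\lambda,\delta)$. Cover the line by $\{|z|\le r_0\}$, $\{|z|>\delta\}$, and the sets $\{r<|z|\le2r\}$ with $r=2^jr_0\le\delta$, $j\ge0$. There are at most $C\log(2K)$ sets. By the Schwarz inequality, (3), (16) and the bound just proved, each contributes at most $C$ to $\int|W|\,d\mu$. ■

## 10 Proofs of Theorems 4 and 5

Let $\nu_i=w_i^2/\sum_jw_j^2$. Theorem 1 and $|\operatorname{sinc}(t)|\le\min(1,1/|t|)$ imply

$$
\max_i\nu_i=o_p(1),\qquad\sum_{|z_i|>\varepsilon}\nu_i=o_p(1)\quad\text{for each }\varepsilon>0. \tag{21}
$$

**Proof of Theorem 4.** We condition on $Z$, as in Eicker (1963). We have $\hat g(0)-g(0)-R_n=\sum w_ie_i$. By (21) and Assumption 2, $\sum\nu_i\sigma^2(z_i)\to_p\sigma^2(0)$. The conditional Lindeberg condition holds because

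$$
\sum_i\nu_i\,\mathbb E\big[e_i^21(\nu_ie_i^2>\varepsilon)\,|\,Z\big]\le\sup_z\mathbb E\big[e_i^21(e_i^2>L)\,|\,z_i=z\big]\Big|_{L=\varepsilon/\max_j\nu_j}=o_p(1).
$$

Together with (4), this gives the limit distribution.

By (2), replacing $g$ by $g-p$ with $p\in\mathcal P_K$ leaves the bias unchanged. On the event in Theorem 2, therefore,

$$
\sup_{|x|\le\delta}\Big|\int gW_x\,d\mu-g(x)\Big|\le C\Delta\log n. \tag{22}
$$

On that event $h\ge c/K$, so $K\to_p\infty$. Theorem 3 now gives the bound on $R_n$. ■

**Proof of Theorem 5.** By (6) and Theorem 3,

$$
h=o_p(1),\qquad\Delta\log n=o_p(1),\qquad nh\Delta^2\log^2n=o_p(1). \tag{23}
$$

Hence Theorem 4 applies, and $\sqrt{nh}\,R_n=o_p(1)$ by (22). It remains to show that $nhf_0\hat V=\sum\nu_i\hat e_i^2\to_p\sigma^2(0)$.

First, $\sum\nu_i(e_i^2-\sigma^2(z_i))=o_p(1)$. To see this, truncate $e_i^2$ at $L$. The truncated part has conditional variance at most $L^2\max_i\nu_i$. The remainder has small conditional absolute mean for large $L$ by Assumption 2.

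It thus suffices to show that $\sum\nu_i(\hat e_i-e_i)^2=o_p(1)$. Let $H$ be the least squares projection matrix and $\mathbf g=(g(z_1),\dots,g(z_n))'$. Then $\hat e-e=\mathbf r-He$, where $\mathbf r=(I-H)\mathbf g$. Since $H_{ii}=W_{z_i}(z_i)/n\le1$, Theorem 2 and (21) give

$$
\mathbb E\Big[\sum_i\nu_i(He)_i^2\,\Big|\,Z\Big]\le\bar\sigma^2\sum_i\nu_iH_{ii}\le\bar\sigma^2\Big(\frac{CK}n+\sum_{|z_i|>\delta}\nu_i\Big)=o_p(1).
$$

For $|z_i|\le\delta$, (22) gives $|\mathbf r_i|\le C\Delta\log n$. For every $i$, $\mathbf r_i^2\le\sum_j\mathbf r_j^2\le n\Delta^2$. By Theorem 2,

$$
\sum_{|z_i|>\delta}\nu_i=\lambda(0)\int_{|z|>\delta}W_0^2\,d\mu\le Ch .
$$

Therefore $\sum\nu_i\mathbf r_i^2\le C\Delta^2\log^2n+Cnh\Delta^2$, which is $o_p(1)$ by (23). ■

## 11 Proofs for the Bandwidth Rates

From (5), $\log^+(\bar a/a)\le K^{-1}\sum_i\log^+((1+|z_i|)/a)$ for any $a>0$. Hence

$$
\mathbb E\log^+(\bar a/a)\le\frac nK\int_a^\infty\mathbb P(1+|z_i|>x)\,\frac{dx}x. \tag{24}
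$$

**Proof of Theorem 6.** With $a=(n/K)^{1/q}$ the right side of (24) is bounded, so $\bar h=O_p(h^*)$. Next,

$$
n(h^*)^{2s+1}=(n^\kappa/K)^{(2s+1)(1+q)/q}. \tag{25}
$$

The exponent exceeds one, so (1) implies (6). Apply Theorem 5. ■

**Proof of Theorem 7.1.** Under (7), $h^*\to0$ and $a^*=(n/K)^{1/q}\to\infty$. Let $L_n\to\infty$ with $L_nh^*\to0$ and $a^*/L_n\to\infty$. Lemma 1 applies with $a=L_na^*$. Lemma 2 applies with $b=a^*/L_n$, $r=1$ and $k=\lceil1+q\rceil$, since $nb\inf_{[-b,b]}f\asymp KL_n^q$. Thus $h/h^*$ and $h^*/h$ are both $O_p(L_n)$. As $L_n$ may diverge arbitrarily slowly, both are $O_p(1)$.

Since $1/(1+q)<\kappa<1$, the choice $K\asymp n^\kappa$ satisfies (7), and it gives $h^*\asymp n^{-1/(2s+1)}$. The rate follows from Theorems 4 and 6. ■

The remaining parts use the bound

$$
1/h=O_p\big(1/\min(h^*,1)\big)\qquad\text{whenever }K=o(n). \tag{26}
$$

By passing to subsequences we may assume that either (7) holds or $K=O(n^{1/(1+q)})$. The first case is part 1. In the second, compare with $K'=\lceil L_nn^{1/(1+q)}\rceil$. Monotonicity and part 1 give $1/h=O_p(L_n^{1+1/q})$ for arbitrarily slow $L_n\to\infty$, so $1/h=O_p(1)$.

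Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$.

**Proof of Theorem 7.2.** By (25), $n(h^*)^{2s+1}\to\infty$. Set $\rho=\varepsilon_n\min(h^*,1)$, where $\varepsilon_n\to0$ so slowly that $n\rho^{2s+1}\to\infty$. Take $g(z)=\rho^s\chi(z/\rho)$, so that $[g]_s=[\chi]_s$ and $g(0)=\rho^s$. By (4), (26) and (8),

$$
\sum_iw_i^2=o_p\Big(\frac1{n\rho}\Big)=o_p(\rho^{2s}),\qquad\Big(\sum_iw_i^2\Big)\Big(\sum_ig(z_i)^2\Big)=o_p(\rho^{2s}).
$$

Both $\mathbb E(\hat g(0)^2|Z)$ and $\mathbb E(\hat V|Z)$ are at most $(\sum w_i^2)(\sum g(z_i)^2+\bar\sigma^2)$. Hence $\hat g(0)$ and $\hat V^{1/2}$ are both $o_p(\rho^s)$, and $|T_n|\to_p\infty$. ■

**Proof of Theorem 7.3.** Suppose (7) holds. The conditional variance is $O_p(1/(nh))=o_p(1)$. By (2), the Schwarz inequality and Theorem 3 with $s=1$,

$$
|R_n|\le\big(1+\lambda(0)^{-1/2}\big)\Delta=O_p(\sqrt{h^*})=o_p(1).
$$

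Conversely, suppose $K\ge cn$ along a subsequence. Theorems 3 and 6 give $nh=O_p(1)$ there, so $\sum w_i^2$ is bounded away from zero in probability. The estimator is then inconsistent for $g=0$ with independent standard normal errors.

Suppose instead that $K=O(n^{1/(1+q)})$ along a subsequence. There $1/\lambda(0)=O_p(1)$ by (26), so $\sum w_ie_i=o_p(1)$. For $g(z)=\chi(z/\rho)$ we have $|\sum w_ig(z_i)|\le(\Gamma\rho/\lambda(0))^{1/2}$. For a small fixed $\rho$, this is below $1/2$ with probability at least $1/2$. Since $g(0)=1$, the estimator is inconsistent. ■

**Proof of Theorem 8.** Let $\ell=\log(n/K)\to\infty$ and fix $0<\varepsilon<1$. Set $a=(1+\varepsilon)v\ell^{1/\alpha}$ and $b=(1-\varepsilon)v\ell^{1/\alpha}$. Both are $o(K)$, and

$$
\mathbb P(|z_i|>a)=e^{-((1+\varepsilon)^\alpha+o(1))\ell}=o(K/n),\qquad\frac nK\inf_{[-b,b]}f=e^{(1-(1-\varepsilon)^\alpha+o(1))\ell}\to\infty .
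$$

On $[-b,b]$ we have $\log(1+x^2/b^2)\ge(x^2/b^2)\log2$. So (10) holds with $r=b$ and $k=\lceil Cb^{\max(\alpha,2)}\rceil=o(K)$. Lemmas 1 and 2 therefore both apply.

Let $X=\pi v\ell^{1/\alpha}/(Kh)$. Since $\varepsilon$ is arbitrary, Lemma 1 gives $X\ge1-o_p(1)$ and Lemma 2 gives $\limsup\mathbb E\min(X,2)\le1$. Together these imply $X\to_p1$.

Finally, the right side of (24) is bounded when $a=2v\ell^{1/\alpha}$. Hence $\bar h=O_p(h)$, and Theorem 3 gives the reverse bound. ■
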